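# Multiple Environments Can Identify Both the Decoder and the Noise in VAEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong identifiability results for variational autoencoders in multiple environments assume that the noise distribution is known. We show that the $K+1$ fixed exponential family environments of Xi and Bloem-Reddy can identify the noise as well as the decoder. For every injective Borel decoder, the noise may be any unknown member of a family ordered by convolution, such as Gaussians of unknown scale. For almost every piecewise analytic decoder from $\mathbb R^d$ to $\mathbb R^m$ with $m\ge 2d+1$, the noise may be fully nonparametric, with dependent coordinates and no moments. In that case the competing decoder need only be differentiable almost everywhere, and may be non-injective. When $m>12d$, the true decoder needs no analyticity either. An example shows that some decoders must be excluded. The main tool is a deconvolution theorem that uses only two distinct environments with unknown priors, and so also extends iVAE identifiability to unknown noise.

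## 1 Introduction

A variational autoencoder (VAE) explains an observation $Y$ as a noisy function of a latent code $X$. The code can be interpreted only if the data determine this function. One way to ensure this is to observe several environments, indexed by $c$, which differ only in the distribution of the code:

$$
X\sim p_X^{(c)},\qquad \epsilon\sim g,\qquad Y=f(X)+\epsilon . \tag{1}
$$

Xi and Bloem-Reddy [15, Theorem 2.1] proved that $K+1$ fixed priors from a $K$-dimensional exponential family determine an injective decoder $f$ almost everywhere. Their argument starts by dividing out the characteristic function of the noise, so it only compares models with the same $g$. The same is true of iVAE [11] and of the later general theory in [16]. In applications, however, $g$ is usually unknown.

Factor analysis shows what can go wrong. With loadings $F$ and noise covariance $\Sigma$, the data reveal only $FF^\top+\Sigma$. If $\Sigma$ is unrestricted, variance can be moved between signal and noise, and even the column space of $F$ is lost. This indeterminacy is not a transformation of the latent space, so an analysis of measure automorphisms does not detect it.

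We show that multiple environments generically remove this second indeterminacy too. Call the distribution of $f(X)$ the *signal*.

**Theorem 1.1** (Informal Statement of Theorems A.1.6 and 2.3)**.** *Let $m\ge2d+1$, let the decoder be a generic piecewise analytic map, and suppose that two environments have different priors. Then any model with the same latent dimension and the same marginals for $Y$, whatever its noise, has the same signals up to an independent random translation taking countably many values.*

Fixed priors then force this translation to be deterministic and identify the decoder pointwise. No environments are needed beyond those used when the noise is known.

## 2 A Multiple VAE Model with Unknown Noise

### 2.1 Model Details

Codes lie in $\mathbb R^d$, observations lie in $\mathbb R^m$, and the set of environments is finite. Decoders are Borel maps, and priors have Lebesgue densities. The noise is independent of $X$, and its distribution $g$ is a Borel probability measure shared by all environments. Hats denote characteristic functions.

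We compare two models, $a$ and $b$, with signals $\mu_c$ and $\alpha_c$ respectively. They have the same marginals when

$$
\mu_c*g_a=\alpha_c*g_b\quad\text{for every }c. \tag{2}
$$

We use the following condition throughout.

**Condition (N).** At least one of the following holds.

- (N1) One of $\hat g_a,\hat g_b$ is non-zero on a dense set.
- (N2) For some $\delta>0$, the function $e^{\delta|y|}$ is integrable under every $\mu_c$ and $\alpha_c$.

Alternative (N1) is weaker than the noise assumption of [15]. Alternative (N2) assumes nothing about the noise.

### 2.2 Model Identifiability

A constant can always be moved from the noise to the decoder. The best possible conclusion is therefore identifiability up to a translation of the observation space, which disappears once the noise is centred.

Section 3 shows that this conclusion can fail when the image of the decoder has too much additive structure. The next definition excludes such structure.

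**Definition 2.1.** A decoder $f$ is *rigid* if it is injective on a Borel set $\Omega\subset\mathbb R^d$ with null complement, and one of the following holds.

- **(R1)** $\Omega$ is open, $f$ is real-analytic on $\Omega$, and for some $n$ there is no *$n$-grid*. An $n$-grid consists of $2n^2$ distinct points $x_{ij},x'_{ij}\in\Omega$ and vectors $v_i,v_j'\in\mathbb R^m$ with
$$
f(x_{ij})-f(x'_{ij})=v'_j-v_i,\qquad 1\le i,j\le n .
$$
- **(R2)** $f$ is differentiable with Jacobian of rank $d$ at each point of $\Omega$. Moreover, for some $\gamma\in(1,2)$, the set of quadruples $z=(x_1,\dots,x_4)$ of distinct points of $\Omega$ is a countable union of sets on each of which
$$
|\Sigma_f(z)-\Sigma_f(z')|\ge|z-z'|^\gamma,\qquad \Sigma_f(z):=f(x_1)-f(x_2)-f(x_3)+f(x_4).
$$

For example, an injective $C^1$ decoder is rigid if $[Df(x_1)\ \cdots\ Df(x_4)]$ has rank $4d$ at any four distinct points. Indeed, $\Sigma_f$ is then an immersion, and (R2) holds on small balls.

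### 2.3 Fixed Subset of Exponential Family Priors

As in [15], we fix *anchor* environments $c=0,\dots,K$ with base priors

$$
\nu_c(dx)=w(x)\exp\big(\eta_c^\top T(x)-a(\eta_c)\big)\,dx . \tag{3}
$$

Here $w>0$, the statistic $T:\mathbb R^d\to\mathbb R^K$ is Borel and injective, and $\eta_1-\eta_0,\dots,\eta_K-\eta_0$ are linearly independent. The prior in environment $c$ is the image of $\nu_c$ under a learned $C^1$ diffeomorphism $h$. A model is thus a triple $(f,h,g)$.

The statement in [15] asks only that $K$ of the $\eta_c$ be linearly independent, but its proof uses the differences, and this is necessary. For instance, one reflection of $\mathbb R^2$ preserves the three unit Gaussians with means $e_1$, $e_2$ and $(e_1+e_2)/2$.

Our main result is the following.

**Theorem 2.2.** *Let $(f_a,h_a,g_a)$ and $(f_b,h_b,g_b)$ have the same marginals in the $K+1$ anchor environments, and assume (N). Suppose that either*

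1. *$f_b$ is injective and $g_a=g_b*\kappa$ for some probability measure $\kappa$; or*
2. *$f_a$ is rigid and $f_b$ is differentiable almost everywhere.*

*Then there is $\tau\in\mathbb R^m$ such that*

$$
f_b(h_b(x))=f_a(h_a(x))+\tau\quad\text{for almost every }x .
$$

*In case 1, $g_a=g_b*\delta_\tau$. The same holds in case 2 whenever $\{t:\hat\mu_c(t)\ne0\text{ for some }c\}$ is dense, and in particular under (N2). If both noise distributions have mean zero, then $\tau=0$.*

Case 1 with $\kappa=\delta_0$ is the strong identifiability theorem of [15], except that $f_a$ need not be injective and the decoders need not share an image. For injective decoders, case 1 also covers every noise family that is totally ordered by convolution. Examples are Gaussian or symmetric stable noise of unknown scale. Case 2 assumes no relation between $g_a$ and $g_b$.

#### 2.3.1 Almost Every Decoder Is Rigid

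We use "almost every" in the sense of prevalence [14]: starting from *any* decoder, Lebesgue-almost every perturbation in a fixed finite-dimensional space is rigid. Let $\Phi:\mathbb R^d\to\mathbb R^J$ list the monomials of degree at most $2(4d+2)^2$ in $\tanh x_1,\dots,\tanh x_d$. This map is bounded, Lipschitz and analytic. Call a decoder *piecewise analytic* if it is real-analytic on an open set with null complement.

**Theorem 2.3.** *Let $f_W=f_0+W\Phi$ for $W\in\mathbb R^{m\times J}$. Suppose that either*

1. *$f_0$ is piecewise analytic and $m\ge2d+1$; or*
2. *$f_0$ is differentiable almost everywhere and $m>12d$.*

*Then $f_W$ is rigid for almost every $W$. Also, for each fixed prior and almost every $W$, the characteristic function of $f_W(X)$ is non-zero on a dense set.*

The bound $2d+1$ is the Whitney dimension, at which injectivity itself becomes generic. Lipschitz decoders with Gaussian priors satisfy (N2) and are differentiable almost everywhere, so the two theorems give the following.

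**Corollary 2.4.** *Take $d+1$ anchors $N(\eta_c,I_d)$ with affinely independent means, and $h_a=h_b=\mathrm{id}$. Let $f_0$ be Lipschitz and satisfy either hypothesis of Theorem 2.3. For almost every $W$, the following holds with $f_a=f_W$. For every Lipschitz $f_b$ and all probability measures $g_a,g_b$, equality of the marginals implies $f_b=f_a+\tau$ and $g_a=g_b*\delta_\tau$ for some $\tau$.*

Rigidity is also generic for smooth neural networks. The proof of part 1 uses only that $\Phi$ is analytic and maps any $p=2(4d+2)^2$ distinct points to linearly independent vectors. By [1, Theorem 3.3], a layer with at least $2p(d+1)+1$ units and an analytic non-polynomial activation has this property for almost all weights and biases. Almost every network with one such hidden layer and $m\ge2d+1$ outputs is therefore rigid.

### 2.4 Fully Flexible Priors

The priors need not be known in order to separate signal from noise.

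**Theorem 2.5.** *Let $f_a$ be rigid, and suppose the priors of model $a$ are not all equal. Let model $b$ have latent dimension $d'\le d$, arbitrary prior densities, and a decoder that is differentiable almost everywhere. Assume (2) and (N). Then $d'=d$, and there is a discrete probability measure $\kappa$ with $\alpha_c=\mu_c*\kappa$ for every $c$. Moreover, $\kappa$ is a point mass $\delta_\tau$ in each of the following cases.*

1. *Both decoders are locally Lipschitz, injective and proper, and all prior densities are positive.*
2. *$f_b$ is injective, and each model has priors satisfying the conditions of (3), with its own $w$, $T$ and $(\eta_c)$. In this case, for some invertible matrix $L$ and vector $e$,*
$$
T_b\big(f_b^{-1}(f_a(x)+\tau)\big)=L\,T_a(x)+e\quad\text{for almost every }x .
$$

In case 1, two distinct environments reduce the problem to the noiseless one, so noiseless identifiability theorems can be applied to $f_a+\tau$ and $f_b$. Case 2 gives the conclusion of [11, Theorem 1] and [15, Theorem 2.3] with unknown noise.

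## 3 Remaining Indeterminacies

Three examples show which assumptions cannot be dropped. Write $\Gamma=N(0,I_m)$.

**One environment never separates signal from noise.** For any two signals $\mu_0,\alpha_0$, the noise distributions $g_a=\alpha_0*\Gamma$ and $g_b=\mu_0*\Gamma$ give the same marginal. The two environments of Theorem 2.5 are thus the fewest possible.

**Some decoders must be excluded, however large $m$ is.** Take Gaussian anchors with means $\eta_0=0$ and $\eta_c=e_c$ for $1\le c\le d$. For an injective $m\times d$ matrix $F$, set

$$
f_a(x)=Fx,\qquad f_b(x)=F\big(x+\tfrac1{10}\sin(2\pi x)\big),
$$

with the sine applied coordinatewise. Both decoders are analytic, Lipschitz and injective, and both satisfy $f(x+\eta_c)=f(x)+F\eta_c$. Put $g_a=\alpha_0*\Gamma$ and $g_b=\mu_0*\Gamma$. These distributions are centred, and (N1) and (N2) both hold. In environment $c$, both models have the marginal $\delta_{F\eta_c}*\mu_0*\alpha_0*\Gamma$, yet $f_b-f_a$ is not constant.

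**The number of Gaussian anchors cannot be reduced.** Any $d$ means lie on a hyperplane, and reflection in it preserves all $d$ priors. Composing the decoder with this reflection leaves the marginals unchanged. Hence $d+1$ is optimal in Corollary 2.4.

## 4 Related Works

The closest results are [15] and its extension [16]. They characterize indeterminacy through transformations of the latent space, and they assume a fixed noise distribution and injective decoders with a common image. A fixed noise distribution is also assumed in [11], and in the results of [12] for mixture priors and piecewise affine decoders. Botvinick-Greenhouse and Yang [3] recover a diffeomorphism from its noiseless action on finitely many densities.

Unknown noise has been treated under other structural assumptions. Gassiat, Le Corff and Lehéricy [6] identify a light-tailed signal when the noise splits into independent blocks, and [4] applies this to recovering supports. Hälvä et al. [7] bring the method to nonlinear ICA, using light-tailed signals that are dependent across time or space while the noise is not. Chakraborty and Nguyen [5] treat mixtures on affine subspaces with parametric noise. In our setting the observations are independent, the noise need not split into blocks, and under (N1) there is no tail condition.

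Several of our tools are borrowed. The identity $\mu_c*\alpha_{c'}=\mu_{c'}*\alpha_c$ is the cross relation of multichannel blind deconvolution [17]. For finite filters it is solved using coprimality of polynomials [8]. Our contribution is to solve it for non-atomic measures on generic $d$-dimensional sets. We find grids with the Kővári–Sós–Turán counting argument [13], and Lemma A.1.2 is the equality case of Blackwell's comparison of experiments [2]. The genericity proofs follow the perturbation methods of [14] and [9].

## 5 Limitations and Future Work

Fully nonparametric noise costs some generality in the decoder: case 2 of Theorem 2.2 needs differentiability almost everywhere, whereas case 1 needs only measurability. Piecewise affine maps are allowed as competitors and as starting points $f_0$, but they are not themselves rigid. We do not know whether generic identifiability persists when $m\le2d$.

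All results concern population distributions. We give no estimation rates and have run no experiments. Noise that depends on the code or on the environment is also outside our scope.

## A Appendix

We write $\mathcal H^d$ for $d$-dimensional Hausdorff measure, and use two facts about Borel sets in Euclidean spaces.

- An injective Borel map on a Borel set has a Borel image and a Borel inverse [10, Corollary 15.2].
- A Borel subset of a product with countable sections is a countable union of Borel graphs (Lusin–Novikov, [10, Theorem 18.10]).

### A.1 Theoretical Development

We first eliminate the noise from (2), and show that the anchors leave no room for an extra convolution factor. We then solve the resulting equation between the signals.

Let $\mu$ and $\alpha$ be the averages over $c$ of $\mu_c$ and $\alpha_c$. Define the bounded vector-valued functions

$$
r=(d\mu_c/d\mu)_c,\qquad s=(d\alpha_c/d\alpha)_c .
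$$

**Lemma A.1.1.** *Under (2) and (N),*

$$
\mu_c*\alpha=\mu*\alpha_c\quad\text{for every }c. \tag{4}
$$

*If also $g_a=g_b*\kappa$, then $\alpha_c=\mu_c*\kappa$ for every $c$.*

*Proof.* By (2) and its average over $c$, the function $\hat\mu_c\hat\alpha-\hat\mu\hat\alpha_c$ vanishes after multiplication by either $\hat g_a$ or $\hat g_b$. For the second claim, $\hat g_b(\hat\mu_c\hat\kappa-\hat\alpha_c)=0$, and $\hat g_b\neq0$ wherever $\hat g_a\ne0$. Under (N1), both claims follow by continuity.

Under (N2), the two measures in each claim have characteristic functions that agree near zero, and one of them has an exponential moment. They therefore have the same moments, and these moments determine the measure. □

**Lemma A.1.2.** *Let $\mu_c,\alpha_c$ be the images of the anchors $\nu_c$ under Borel maps $F_a,F_b$, and suppose $\alpha_c=\mu_c*\kappa$ for every $c$. Let $\nu$ be the average of the $\nu_c$. For independent $X\sim\nu$ and $Z\sim\kappa$, put*

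$$
V_a=F_a(X)+Z,\qquad V_b=F_b(X).
$$

*If $X$ is almost surely a Borel function of $V_a$, or of $V_b$, then $\kappa=\delta_\tau$ and $F_b=F_a+\tau$ almost everywhere, for some $\tau$.*

*Proof.* Let $\rho=(d\nu_c/d\nu)_c$. The numbers $\log(\rho_c(x)/\rho_0(x))$ determine $T(x)$, so $\rho$ is injective.

For $i\in\{a,b\}$, the variable $V_i$ has law $\alpha$, and $\mathbb E[\rho_c(X)\varphi(V_i)]=\int\varphi\,d\alpha_c$ for bounded Borel $\varphi$. Thus $\mathbb E[\rho(X)\mid V_i]=s(V_i)$, and

$$
\mathbb E|\rho(X)-s(V_i)|^2=\mathbb E|\rho(X)|^2-\int|s|^2\,d\alpha .
$$

The right side does not depend on $i$. By hypothesis the left side vanishes for one $i$, so it vanishes for both. Hence $X=\rho^{-1}(s(V_i))$ almost surely for both $i$, and $(X,V_a)$ has the same law as $(X,V_b)$.

It follows that $F_a(X)+Z=F_b(X)$ almost surely. So $Z$ is a function of $X$ that is independent of $X$, and is therefore constant. Finally, $\nu$ is equivalent to Lebesgue measure. □

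If $F_b$ is injective but $T$ is not, the same computation gives $T(F_b^{-1}(F_a(X)+Z))=T(X)$ almost surely. For $Z=0$, this is the remaining assertion of [15, Theorem 2.1].

#### A.1.1 Characterization of Equivalent Signals

**Lemma A.1.3.**

1. *The set of points where a map on Euclidean space is differentiable is a countable union of bounded sets on which the map is Lipschitz. The set where its derivative exists and is injective is a countable union of sets on which it has a Lipschitz inverse.*
2. *Let $G$ be a real-analytic map with countable fibres, defined on an analytic submanifold of Euclidean space. Then its domain is a countable union of sets on which $G$ has a Lipschitz inverse.*

*Proof.* For part 1, consider the set of $x$ such that $|f(x')-f(x)|\le k|x'-x|$ whenever $|x'-x|<1/k$. Cut it into countably many pieces of diameter less than $1/k$, and let $k$ range over the positive integers. For the second assertion, use the inequality $|f(x')-f(x)|\ge|x'-x|/k$ instead.

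For part 2, we induct on the dimension $k$ of the domain, the case $k=0$ being trivial. It suffices to work in a connected chart. The maximal rank of $DG$ is $k$, since otherwise the constant rank theorem would give an uncountable fibre. So some $k\times k$ minor $\ell$ of $DG$ is a non-zero analytic function.

On $\{\ell\ne0\}$, the map $G$ is an immersion and locally has a Lipschitz inverse. Since $\ell$ vanishes to finite order, its zero set is covered by the countably many analytic hypersurfaces $\{\partial^\beta\ell=0,\ \nabla\partial^\beta\ell\ne0\}$. The induction hypothesis applies to each of them. □

By part 1, the signals of a decoder that is differentiable almost everywhere on $\mathbb R^{d'}$ are carried by a Borel set of $\sigma$-finite $\mathcal H^{d'}$ measure.

For the rest of this subsection, $f=f_a$ is rigid and $M=f(\Omega)$. The measure $\mu$ is non-atomic and carried by $M$, and $f^{-1}$ denotes the inverse from $M$ to $\Omega$.

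**Lemma A.1.4.**

1. *For every $\tau\ne0$, the set $M\cap(M+\tau)$ is countable.*
2. *$\mu\ll\mathcal H^d$.*
3. *Under (R1), if $\mathcal H^d(E)=0$, then $\{x\in\Omega: f(x)-f(x')\in E\text{ for some }x'\in\Omega\setminus\{x\}\}$ is Lebesgue-null.*

*Proof.* Consider the pairs $(x,x')\in\Omega^2$ with $f(x)-f(x')=\tau$. Each point belongs to at most two of them. If there are uncountably many, then a maximal family of pairwise disjoint pairs is uncountable. Under (R1), any $n^2$ members of this family form a grid with $v_i=0$ and $v_j'=\tau$. Under (R2), they give uncountably many zeros of $\Sigma_f$, although $\Sigma_f$ is injective on each of countably many sets covering its domain. This proves part 1.

By Lemma A.1.3, $\Omega$ is a countable union of sets on which $f$ has a Lipschitz inverse. Preimages of $\mathcal H^d$-null sets are therefore Lebesgue-null, which proves part 2.

For part 3, the analytic map $(x,x')\mapsto f(x)-f(x')$ has countable fibres off the diagonal of $\Omega^2$, by part 1. By Lemma A.1.3, the preimage of $E$ there is $\mathcal H^d$-null. So is its projection onto the first factor. □

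The next proposition is the central step. It says that two different decompositions of the same sum must have the form $u+(u'+\tau)=u'+(u+\tau)$, with $\tau$ in a fixed countable set.

**Proposition A.1.5.** *Let $\alpha$ be carried by a Borel set $N$ of $\sigma$-finite $\mathcal H^d$ measure. Let $U\sim\mu$ and $V\sim\alpha$ be independent, and put $S=U+V$. Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given $S$. There is a countable set $\Lambda\subset\mathbb R^m$ such that, almost surely on $\{U\ne U'\}$,*

$$
\Theta:=V-U'=V'-U\in\Lambda .
$$

*Proof.* Enlarging $N$ if necessary, assume $\mathcal H^d(N)>0$. Let $\sigma$ be a probability measure equivalent to the restriction of $\mathcal H^d$ to $N$. Set

$$
\Lambda=\{\tau:\sigma(M+\tau)>0\},\qquad \Lambda'=\{\tau:\sigma(\tau-M)>0\}.
$$

Distinct translates of $M$, or of $-M$, meet in countable sets, which are $\sigma$-null. So $\Lambda$ and $\Lambda'$ are countable. By Lemma A.1.4(2), $\mu(N-\tau)=0$ for $\tau\notin\Lambda$.

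Let $B=\{U\ne U',\ \Theta\notin\Lambda\}$. Both this event and the joint law are invariant under exchanging $(U,V)$ with $(U',V')$.

Let $\mathbb P_v$ be a regular conditional law given $V=v$. For $\alpha$-almost every $v$, under $\mathbb P_v$ we have $U\sim\mu$, and almost surely $U'\in M$ and $V'=v+U-U'\in N$. For such $v$,

$$
\mathbb P_v(B,\ U'=u')=0\quad\text{for every }u'. \tag{5}
$$

Indeed, this event requires $v-u'\notin\Lambda$ and $U\in N-(v-u')$.

Suppose that $\mathbb P(B)>0$. We derive a contradiction from each form of rigidity.

*Case (R2).* Given $V$, draw two independent samples $(U_i,U_i',V_i')$, $i=1,2$, from $\mathbb P_V$, and let $B_1,B_2$ be the corresponding events. Then

$$
\mathbb P(B_1\cap B_2)=\mathbb E[\mathbb P_V(B)^2]>0 .
$$

By (5), and since $\mu$ has no atoms, the points $U_1,U_1',U_2,U_2'$ are almost surely distinct on $B_1\cap B_2$. They satisfy

$$
U_1-U_1'-U_2+U_2'=V_1'-V_2'\in V_1'-N .
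$$

The pair $(U_1',V_1')$ has law $\mu\otimes\alpha$, and $U_2$ has law $\mu$ given $V$ and the first sample. Hence $(f^{-1}(U_1'),f^{-1}(U_2))$ is independent of $V_1'$ and has a density on $\mathbb R^{2d}$.

For any fixed $v'$, the set $v'-N$ has Hausdorff dimension at most $d$. On each of the sets in (R2), $\Sigma_f$ has a $(1/\gamma)$-Hölder inverse. So $\Sigma_f^{-1}(v'-N)$ has dimension at most $\gamma d<2d$, and its projection onto $(x_2,x_3)$ is Lebesgue-null. Conditioning on $V_1'$ gives $\mathbb P(B_1\cap B_2)=0$, a contradiction.

*Case (R1).* We first claim that

$$
\mathbb P\big(B,\ (V,V')\in\cdot\big)\ll\sigma\otimes\sigma. \tag{6}
$$

Let $\sigma(E)=0$. Under $\mathbb P_v$, the event $B\cap\{V'\in E\}$ forces $U\neq U'$ and $U-U'\in(E\cap N)-v$, which is an $\mathcal H^d$-null set. By Lemma A.1.4(3), this event has probability zero. Thus $\mathbb P_v(B,V'\in\cdot)\ll\sigma$ for almost every $v$. Integrating gives $\mathbb P(B,V'\in\cdot)\ll\sigma$, and symmetry gives $\mathbb P(B,V\in\cdot)\ll\sigma$. Fubini's theorem now yields (6).

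By Lemma A.1.4(1), each non-zero value of $V'-V=U-U'$ leaves countably many possibilities for $U$. By Lusin–Novikov, there is a Borel map $\phi$ such that $B\cap\{U=\phi(V'-V)\}$ has positive probability. For a pair $(v,v')$, write

$$
u=\phi(v'-v),\qquad u'=u-(v'-v),
$$

and define

$$
\mathcal G=\{(v,v'):\ u,u'\in M,\ u\ne u',\ v-u'\notin\Lambda,\ v+u\notin\Lambda'\}.
$$

Since $S$ has no atoms, $S\notin\Lambda'$ almost surely. So (6) gives $(\sigma\otimes\sigma)(\mathcal G)>0$.

Fix $v$ and a point $y$, and consider the $v'$ with $(v,v')\in\mathcal G$.

- If $u'=y$, then $v'\in M+(v-y)$ and $v-y\notin\Lambda$.
- If $u=y$, then $v'\in(v+y)-M$ and $v+y\notin\Lambda'$.

Hence $y\in\{u,u'\}$ only for a $\sigma$-null set of such $v'$. Because $v-u'=v'-u$ and $v+u=v'+u'$, the same holds with $v'$ fixed and $v$ varying.

Now draw $v_1,\dots,v_n,v_1',\dots,v_n'$ independently from $\sigma$. Two applications of Jensen's inequality give

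$$
\mathbb P\big((v_i,v_j')\in\mathcal G\text{ for all }i,j\big)\ \ge\ \Big(\int\sigma\{v:(v,v')\in\mathcal G\}^n\,\sigma(dv')\Big)^n\ \ge\ (\sigma\otimes\sigma)(\mathcal G)^{n^2}>0 .
$$

On this event, each cell $(i,j)$ has two distinct points $u_{ij},u'_{ij}\in M$ with $u_{ij}-u'_{ij}=v_j'-v_i$. Given two different cells, some drawn variable enters the first but not the second. Condition on all the other variables. The previous paragraph then shows that the two cells almost surely share no point. So all $2n^2$ points are almost surely distinct, and their preimages form an $n$-grid, contradicting (R1). □

We can now solve the cross relation.

**Theorem A.1.6.** *Let $f_a$ be rigid, and suppose the $\mu_c$ are not all equal. Let $\alpha$ be carried by a Borel set of $\sigma$-finite $\mathcal H^d$ measure. If (4) holds, then there is a discrete probability measure $\kappa$ with $\alpha_c=\mu_c*\kappa$ for every $c$. Moreover, $\mu$ is carried by a Borel set $M_0\subset M$ whose translates by the atoms of $\kappa$ are disjoint.*

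*Proof.* Use the variables of Proposition A.1.5, and put $\Delta=r(U)-s(V)$ and $\Delta'=r(U')-s(V')$. Equation (4) says that $\mathbb E[\Delta\mid S]=0$. By conditional independence,

$$
\mathbb E[\Delta'\mid U,V]=0=\mathbb E[\Delta\mid U',V']. \tag{7}
$$

*Step 1: $\alpha\ll\sum_{\tau\in\Lambda}\mu*\delta_\tau$.* Let $A$ be a Borel set with $\mu(A-\tau)=0$ for all $\tau\in\Lambda$. On $\{V\in A,\ U\ne U'\}$, the point $U'=V-\Theta$ almost surely lies in the $\mu$-null set $\bigcup_{\tau\in\Lambda}(A-\tau)$. So $(U,V)=(U',V')$ almost surely on $\{V\in A\}$. By (7),

$$
\mathbb E[1_A(V)|\Delta|^2]=\mathbb E[1_A(V)\,\Delta^\top\Delta']=0 .
$$

If $\alpha(A)>0$, Fubini's theorem shows that $r$ is constant $\mu$-almost everywhere. Then all the $\mu_c$ would be equal. Hence $\alpha(A)=0$.

*Step 2: a functional equation.* Obtain $M_0$ by deleting from $M$ the countable sets $M\cap(M+\tau'-\tau)$ for distinct $\tau,\tau'\in\Lambda$. Then $\mu(M_0)=1$, and the sets $M_0+\tau$, $\tau\in\Lambda$, are disjoint. By Step 1,

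$$
\alpha=\sum_{\tau\in\Lambda}(q_\tau\mu)*\delta_\tau
$$

for non-negative $q_\tau\in L^1(\mu)$. Write uniquely $V=\tilde U+Z$ and $V'=\tilde U'+Z'$, with $\tilde U,\tilde U'\in M_0$ and $Z,Z'\in\Lambda$.

On $\{U\ne U'\}$, Proposition A.1.5 gives $Z=Z'=\Theta$, $\tilde U=U'$ and $\tilde U'=U$. On $\{U=U'\}$, the two copies coincide. So the two copies almost surely have the same $Z$ and the same unordered pair $\{U,\tilde U\}$. For every bounded symmetric Borel function $\chi$, (7) therefore gives

$$
\mathbb E[\chi(U,\tilde U)1_{Z=\tau}\,\Delta]=\mathbb E[\chi(U',\tilde U')1_{Z'=\tau}\,\Delta]=0 .
$$

Fix $\tau$, and write $q=q_\tau$ and $p(u)=q(u)s(u+\tau)$. The last display says that the symmetrization of $q(\tilde u)r(u)-p(\tilde u)$ vanishes:

$$
q(\tilde u)r(u)+q(u)r(\tilde u)=p(u)+p(\tilde u)\qquad\mu\otimes\mu\text{-a.e.} \tag{8}
$$

*Step 3: solving (8).* Let $k=\int q\,d\mu$, and recall that $\int r_c\,d\mu=1$. Integrating (8) in both variables gives $\int p_c\,d\mu=k$. Integrating in one variable then gives $p_c=kr_c+q-k$.

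Choose $c$ such that $\zeta=r_c-1$ is not almost everywhere zero, and put $\xi=q-k$. Substituting into (8) gives

$$
\xi(\tilde u)\zeta(u)+\xi(u)\zeta(\tilde u)=0 .
$$

The function $\zeta$ is bounded. Integrating against $\zeta(u)\zeta(\tilde u)$ shows that $\int\xi\zeta\,d\mu=0$. Integrating in $\tilde u$ against $\zeta(\tilde u)$ then shows that $\xi=0$.

Thus $q_\tau$ is a constant $k_\tau$, and $p=k_\tau r$. Therefore $\alpha_c=s_c\alpha=\sum_\tau k_\tau\,\mu_c*\delta_\tau$, and we take $\kappa=\sum_\tau k_\tau\delta_\tau$. □

#### A.1.2 Identifiability Analysis

*Proof of Theorem 2.2.* Put $F_a=f_a\circ h_a$ and $F_b=f_b\circ h_b$.

In case 1, Lemma A.1.1 gives $\alpha_c=\mu_c*\kappa$. Since $F_b$ is injective, Lemma A.1.2 gives $\kappa=\delta_\tau$ and $F_b=F_a+\tau$ almost everywhere.

In case 2, the transformed priors have densities. The $\mu_c$ are not all equal, because the $\nu_c$ are not and $F_a$ is injective off a null set. Lemma A.1.1, Lemma A.1.3 and Theorem A.1.6 give $\alpha_c=\mu_c*\kappa$ with $\kappa$ discrete. Since the translates of $M_0$ are disjoint, $X$ is almost surely a Borel function of $F_a(X)+Z$. Lemma A.1.2 again gives $F_b=F_a+\tau$ almost everywhere.

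In both cases, (2) becomes

$$
\hat\mu_c(t)\big(\hat g_a(t)-e^{it^\top\tau}\hat g_b(t)\big)=0 .
$$

If the set where some $\hat\mu_c$ is non-zero is dense, continuity gives $g_a=g_b*\delta_\tau$. Under (N2) this set is dense, because $\hat\mu_c$ is real-analytic. In any case the bracket vanishes near zero. For centred noise, differentiating it at zero gives $\tau=0$. □

### A.2 Varying Priors, and Connection to iVAE

*Proof of Theorem 2.5.* As above, Lemma A.1.1, Lemma A.1.3 and Theorem A.1.6 give $\alpha_c=\mu_c*\kappa$ with $\kappa$ discrete. Then $\alpha\ll\mathcal H^d$ by Lemma A.1.4(2). If $d'<d$, the measure $\alpha$ would be carried by an $\mathcal H^d$-null set, so $d'=d$.

In case 1, the supports of $\mu$ and $\alpha$ are the closed sets $f_a(\mathbb R^d)$ and $f_b(\mathbb R^d)$. For any atom $\tau$ of $\kappa$, we thus have $f_a(\mathbb R^d)+\tau\subset f_b(\mathbb R^d)$. The map $f_b^{-1}\circ(f_a+\tau)$ is continuous, injective and proper. Its image is closed, and it is open by invariance of domain, so the inclusion is an equality.

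Since $f_a$ is locally Lipschitz, $f_a(\mathbb R^d\setminus\Omega)$ is $\mathcal H^d$-null. So $M+\tau$ covers $f_b(\mathbb R^d)$ up to an $\mathcal H^d$-null set. The set $f_b(\mathbb R^d)$ has positive $\mathcal H^d$ measure, so by Lemma A.1.4(1) there is only one atom.

In case 2, $s\circ f_b$ agrees almost everywhere with the vector of prior likelihood ratios of model $b$, which is injective. So $s$ is injective on a set of full $\alpha$-measure. But Step 3 above gives $s(u+\tau)=r(u)$ for $\mu$-almost every $u$ and every atom $\tau$. Again there is only one atom.

Taking logarithms of ratios of coordinates in $s(f_a(x)+\tau)=r(f_a(x))$ gives, for $c=1,\dots,K$,

$$
(\eta^b_c-\eta^b_0)^\top T_b\big(f_b^{-1}(f_a(x)+\tau)\big)=(\eta^a_c-\eta^a_0)^\top T_a(x)+\text{const}\quad\text{a.e.}
$$

Both matrices of differences are invertible, which gives the stated relation. □

### A.3 Genericity of Rigid Decoders

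*Proof of Theorem 2.3.* Put $n=4d+2$. The coordinatewise $\tanh$ is a diffeomorphism onto its image, so polynomial interpolation gives two properties of $\Phi$.

- Its values at any $2n^2$ distinct points are linearly independent.
- $\Sigma_\Phi$ is an immersion on quadruples of distinct points, since polynomials of degree seven can take arbitrary values and gradients at four points.

*Part 1.* Let $f_0$ be analytic on the open set $\Omega$ with null complement. For a tuple $z$ of $2n^2$ distinct points of $\Omega$, put $D_{ij}=f_W(x_{ij})-f_W(x'_{ij})$ and

$$
H(W,z)=(D_{ij}-D_{i1}-D_{1j}+D_{11})_{2\le i,j\le n}\in\mathbb R^{m(n-1)^2}.
$$

Every $n$-grid is a zero of $H$. By varying $W$ we can prescribe the values of $f_W$ at all the points, so $\partial_WH$ is surjective. Hence $H^{-1}(0)$ is a submanifold of dimension $mJ+2dn^2-m(n-1)^2$. This is less than $mJ$, because

$$
m(n-1)^2-2dn^2\ \ge\ (2d+1)(n-1)^2-2dn^2=2d+1 .
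$$

Its projection onto the space of matrices $W$ is therefore null. The same argument with $H=f_W(x)-f_W(x')$ and $m>2d$ shows that $f_W$ is injective on $\Omega$ for almost every $W$. This proves (R1).

*Part 2.* Give $W$ independent standard Gaussian entries, so that its law is equivalent to Lebesgue measure. For $e\in\mathbb R^m$ and $y\in\mathbb R^J\setminus\{0\}$,

$$
\mathbb P(|e+Wy|\le t)\le C\,(t/|y|)^m . \tag{9}
$$

It suffices to argue on the event $\|W\|\le R$ for each integer $R$. Let $\Omega_0$ be a Borel set with null complement on which $f_0$ is differentiable. By Lemma A.1.3, it is a countable union of bounded sets $A_k$ on which $f_0$ is Lipschitz.

*Rank.* For each $x\in\Omega_0$, the matrix $Df_0(x)+W\,D\Phi(x)$ has a density, so it has rank $d$ almost surely. By Fubini's theorem, the set $\Omega\subset\Omega_0$ where $Df_W$ has rank $d$ almost surely has null complement.

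*Injectivity.* Consider the pairs in $A_k\times A_l$ at distance at least $1/j$ from each other. On this set, $|\Phi(x)-\Phi(x')|$ is bounded below, and $f_W(x)-f_W(x')$ is Lipschitz uniformly in $\|W\|\le R$. A zero of this map forces a value of size $O(\delta)$ at one of the $O(\delta^{-2d})$ points of a $\delta$-net. By (9), this has probability $O(\delta^{m-2d})$, which tends to zero with $\delta$. Taking a union over $k,l,j$, we see that $f_W$ is almost surely injective on $\Omega_0$.

*Four-point inequality.* Since $m>12d$, we can choose $\gamma\in(1,2)$ with

$$
\beta:=(\gamma-1)(m-4d)-4d\gamma>0 .
$$

Let $Q$ be the set of quadruples in $A_{k_1}\times\dots\times A_{k_4}$ whose points are at mutual distance at least $1/j$. Countably many such sets cover all quadruples of distinct points of $\Omega_0$. On $Q$, the map $\Sigma_{f_W}=\Sigma_{f_0}+W\Sigma_\Phi$ is Lipschitz uniformly in $\|W\|\le R$. The closure of $Q$ is compact and $\Sigma_\Phi$ is an immersion there. So for some $c_0>0$,

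$$
|\Sigma_\Phi(z)-\Sigma_\Phi(z')|\ge c_0|z-z'|\quad\text{for }z,z'\in Q\text{ with }|z-z'|\le c_0 . \tag{10}
$$

For small dyadic $\delta$, fix a maximal $\delta^\gamma$-separated subset of $Q$. It has $O(\delta^{-4d\gamma})$ points, and each has $O(\delta^{-4d(\gamma-1)})$ others within distance $2\delta$.

Suppose the inequality in (R2) fails for some $z,z'\in Q$ with $\delta/2<|z-z'|\le\delta$. Then two points of this subset, at distance between $\delta/4$ and $2\delta$, have images under $\Sigma_{f_W}$ within $O(\delta^\gamma)$ of each other. By (9) and (10), each such pair does so with probability $O(\delta^{(\gamma-1)m})$. The total probability is $O(\delta^\beta)$, which is summable over dyadic $\delta$.

By the Borel–Cantelli lemma, the inequality almost surely holds for all sufficiently close pairs in $Q$. Cutting each $Q$ into finitely many small pieces proves (R2).

*Characteristic function.* Fix a prior $\pi$ and $t\ne0$. Then

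$$
\mathbb E\,e^{it^\top f_W(X)}=\int e^{i(W^\top t)^\top\Phi(x)}\,e^{it^\top f_0(x)}\,\pi(dx).
$$

This is the Fourier transform, at $W^\top t$, of the image under $\Phi$ of the complex measure $e^{it^\top f_0}\pi$. That image is non-zero because $\Phi$ is injective, and compactly supported because $\Phi$ is bounded. The expression is therefore a non-zero real-analytic function of $W$, and vanishes only on a null set. Taking the union over non-zero $t\in\mathbb Q^m$ completes the proof. □
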